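\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,xspace}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{hypothesis}[thm]{Hypothesis}
\numberwithin{equation}{section}

\newcommand{\Min}{\ensuremath{\mathsf{Min}}\xspace}
\newcommand{\Max}{\ensuremath{\mathsf{Max}}\xspace}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\dVal}{\mathsf{dVal}}
\newcommand{\mVal}{\mathsf{mVal}}
\newcommand{\sdVal}{\mathsf{sdVal}}
\newcommand{\F}{\mathcal F}
\newcommand{\Cl}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\Proba}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\begin{document}

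\title[Randomisation emulates memory: a short proof]
{A Short Proof that Randomisation Emulates Memory in Divergent Weighted Timed
Games and Shortest-Path Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a weighted timed game, player \Min tries to reach a target with the least
possible cumulated weight, against an opponent \Max. When weights can be
negative, good deterministic strategies of \Min may need memory. Monmege,
Parreaux and Reynier proved that randomisation can replace this memory: in
divergent weighted timed games with bounded clocks, and in finite shortest-path
games, the deterministic, stochastic and memoryless values exist and coincide,
provided that no configuration has value $+\infty$. We give a short and
self-contained proof of their theorem under the same hypotheses, configurations
of value $-\infty$ included. A small toll on every edge turns finite-horizon
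values into a potential, which reduces the analysis of the expected weight to a
one-step inequality, common to both classes of games. Divergence is then
handled by a pigeonhole argument and one finite B\"uchi game.
\end{abstract}

\maketitle

\section{Introduction}

Controller synthesis is commonly phrased as a game in which the controller must
meet a specification whatever its environment does. Weights make it possible to
compare the controllers that succeed. In a \emph{shortest-path game} (SPG), two
players move a token in a finite graph with integer weights: \Min wants to
reach a target with a small cumulated weight, and \Max has the opposite aim.
\emph{Weighted timed games} (WTGs)~\cite{ABM04,BCFL04} have the same objective
but are played on a timed automaton, where waiting also has a price. They are
undecidable in general~\cite{BBR05}. Their values can however be computed when
the game is \emph{divergent}~\cite{BMR17}, meaning that plays along cycles of
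the region automaton have weights bounded away from zero.

\begin{figure}[tbp]
\centering
\begin{tikzpicture}[>=latex]
  \node[draw,rectangle,minimum size=8mm] (a) at (0,0) {$\ell_{\Max}$};
  \node[draw,circle,inner sep=1.5pt] (b) at (3.4,0) {$\ell_{\Min}$};
  \node[draw,circle,double,inner sep=2pt] (t) at (1.7,-1.8) {$\ell_T$};
  \draw[->] (a) edge[bend left=12] node[above] {$-1$} (b)
            (b) edge[bend left=12] node[below] {$0$} (a)
            (a) edge node[below left] {$-10$} (t)
            (b) edge node[below right] {$0$} (t);
  \begin{scope}[xshift=7cm]
  \node[draw,rectangle,minimum size=8mm] (a) at (0,0) {$\ell_{\Max}$};
  \node[draw,circle,inner sep=1.5pt] (b) at (3.4,0) {$\ell_{\Min}$};
  \node[draw,circle,double,inner sep=2pt] (t) at (1.7,-1.8) {$\ell_T$};
  \draw[->] (a) edge[bend left=12] node[above] {$-1+\eps$} (b)
            (b) edge[bend left=12] node[below] {$-\eps$} (a)
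            (a) edge node[below left] {$0$} (t)
            (b) edge node[below right] {$10-\eps$} (t);
  \end{scope}
\end{tikzpicture}
\caption{Left: an SPG from~\cite{BGHM17,MPR25}, with target $\ell_T$. Right:
its reduced weights for the potential $U(\ell_{\Max})=-10$,
$U(\ell_{\Min})=-10+\eps$, $U(\ell_T)=0$.}
\label{fig:example}
\end{figure}

With negative weights, \Min may need memory. In the game on the left of
Figure~\ref{fig:example}, she secures the value $-10$ by entering the cycle ten
times before she leaves for the target. A deterministic strategy without memory
either leaves at once or lets \Max cycle forever. Randomisation is known to
compensate for a lack of memory in various other
games~\cite{CdAH04,CHP08,CRR14}, and Monmege, Parreaux and Reynier showed that
it does so here as well~\cite{MPR20,MPR21,MPR25}. The main theorem
of~\cite{MPR25} concerns SPGs and divergent WTGs with bounded clocks, in which
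no configuration has value $+\infty$. It states that these games are determined
for stochastic strategies, with or without memory, and that the resulting
values equal the deterministic one.

Their proof, the only one we know of, has three main stages. Almost optimal
deterministic strategies are first derived from the cells on which the value
function is affine, using the results of~\cite{BMR17}. Next, a measurable
selection theorem and a limit argument show that \Max has deterministic almost
best responses. Finally, plays are sorted into three families, according to
their length and their number of unlikely choices, and the contribution of each
family to the expectation is estimated. This last stage is done a second time
for SPGs, where cycles of both signs can be interleaved.

We prove the same theorem (Theorem~\ref{thm:main}) with no cells, no best
responses and no partition of the plays. The idea can be seen on the example.
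Given a \emph{potential} $U$ that vanishes on the target, replace the weight $w$
of each edge from $s$ to $s'$ by the \emph{reduced weight} $w+U(s')-U(s)$. The
weight of a play from $s$ to the target is $U(s)$ plus the sum of its reduced
weights. On the right of Figure~\ref{fig:example}, with $0<\eps\le1$, no edge of
\Max has a positive reduced weight, and \Min has an edge of reduced weight
$-\eps$. This margin pays for going to the target with probability $\eps/10$ at
each turn. No step then has a positive expected reduced weight, so the expected
weight from $\ell_{\Min}$ is at most $-10+\eps$.

We show that a suitable potential is obtained by charging a small toll on every
edge and stopping value iteration after finitely many rounds. This needs no
assumption on cycles, and no special treatment of the value $-\infty$. What
remains is free of probabilities: value iteration must converge to the value,
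and \Max must have good memoryless strategies. In SPGs both facts follow from
finite branching. In divergent WTGs we derive both from the observation that
the cumulated weight of a play can lie in a bounded interval only a bounded
number of times.

Several ingredients come from earlier work. The shape of our strategies is that
of~\cite{MPR25}: \Min mixes an attractor strategy with a second memoryless
strategy, or switches between the two as in~\cite{BGHM17}, and \Max is almost
greedy. Such mixtures also serve for mean-payoff parity
objectives~\cite{CRR14,DM26}. Potential transformations are classical in
mean-payoff games~\cite{GKK88}. Adding a small constant to all costs is the
perturbation method of Bertsekas and Yu for stochastic shortest
paths~\cite{BY13,Ber17}, which Bertsekas also applied to minimax
problems~\cite{Ber16}. There it rules out policies that do not terminate; here,
at a finite horizon, it pays for the random choices. Lastly,
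Lemmas~\ref{lem:split} and~\ref{lem:convergence} are essentially results
of~\cite{BMR17}, and Proposition~\ref{prop:spg} is from~\cite{BGHM17}. We prove
them again, so that we rely only on textbook facts, recalled where they are
used.

\subsection*{Outline}
Section~\ref{sec:wtg} presents the games, and Section~\ref{sec:stochastic}
presents stochastic strategies and the theorem. Section~\ref{sec:min} builds the
strategies of \Min and reduces the theorem to two deterministic properties.
These are established in Section~\ref{sec:divergent} for divergent WTGs and in
Section~\ref{sec:spg} for SPGs.

\section{Weighted timed games}
\label{sec:wtg}

We use the model of~\cite{MPR25}. Let $\Cl$ be a finite set of clocks. A
\emph{guard} is a conjunction of constraints $x\bowtie c$, with $x\in\Cl$,
$c\in\mathbb N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$.

\begin{defi}
A \emph{weighted timed game} consists of a finite set
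$L=L_{\Min}\uplus L_{\Max}\uplus L_T$ of locations, a finite set $\Delta$ of
transitions $(\ell,g,Y,\ell')$, where $\ell\in L\setminus L_T$, $\ell'\in L$,
$g$ is a guard and $Y\subseteq\Cl$, and a weight function
$\wt\colon L\uplus\Delta\to\mathbb Z$.
\end{defi}

Clocks are \emph{bounded}: for some $M\in\mathbb N$, every guard forces all
clocks to be smaller than $M$. The set of \emph{configurations} is
$S=L\times[0,M)^{\Cl}$. A configuration belongs to \Min, belongs to \Max, or is
a target, according to its location. Given a transition
$\delta=(\ell,g,Y,\ell')$ and a delay $t\ge0$ such that $\nu+t$ satisfies $g$,
there is an \emph{edge} $e$ from $(\ell,\nu)$ to $(\ell',(\nu+t)[Y:=0])$, of
weight $\wt(e)=t\,\wt(\ell)+\wt(\delta)$. We write $e\colon s\to s'$ for an edge
from $s$ to $s'$. A \emph{shortest-path game} is the case without clocks, in
which the only delay is $0$; it is just a finite weighted graph. In all cases we
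can fix an integer $W\ge1$ such that $|\wt(e)|\le W$ for every edge $e$.

A \emph{play} is a finite or infinite sequence of consecutive edges
$e_k\colon s_k\to s_{k+1}$, $k=0,1,\dots$. Throughout the article,
\[
  w_k=\wt(e_0)+\dots+\wt(e_{k-1})
\]
denotes its cumulated weight after $k$ steps. The weight of a play of length $n$
is $w_n$, and that of an infinite play is $+\infty$. A play is \emph{maximal} if
it is infinite or ends in a target.

A \emph{deterministic strategy} of a player chooses the next edge after each
finite play that ends in one of this player's configurations. A deterministic
strategy of \Min \emph{guarantees} $v$ from $s$ if all maximal plays from $s$
conforming to it have weight at most $v$. The \emph{deterministic value}
$\dVal(s)$ is the infimum of the numbers that \Min can guarantee from $s$. As
in~\cite{MPR25}, the following is assumed of all games from now on.

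\begin{hypothesis}\label{hyp:standing}
Clocks are bounded, every non-target configuration has an outgoing edge, and
$\dVal(s)<+\infty$ for all configurations $s$.
\end{hypothesis}

\subsection{Regions and divergence}
The \emph{region automaton}~\cite{AD94} is a finite directed multigraph. Its
states, each made of a location and a clock region, partition $S$. Every edge of
the game projects on a transition of this automaton. Conversely, every
transition leaving the state that contains $s$ is the projection of some edge
leaving $s$. Paths and strategies of the region automaton can therefore be
followed in the game, from any configuration of their initial
state.\footnote{If Hypothesis~\ref{hyp:standing} is enforced by deleting the
configurations of value $+\infty$, then $S$ becomes a union of region states.
Nothing below is affected.} We let $R$ be the number of region states, and we
set
\[
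  C=RW .
\]
A \emph{cycle} is a non-empty path of the region automaton, not necessarily
simple, that ends in its initial state. It is \emph{positive} if all plays
following it have weight at least $1$, and \emph{negative} if they all have
weight at most $-1$.

\begin{defi}[\cite{BMR17}]
A WTG is \emph{divergent} when each of its cycles is positive or negative.
\end{defi}

\subsection{Value iteration}
For $X\colon S\to\mathbb R\cup\{\pm\infty\}$, let $\F(X)$ be $0$ on targets and
\[
  \F(X)(s)=
  \begin{cases}
    \inf_{e\colon s\to s'}\big(\wt(e)+X(s')\big) & \text{if $s$ belongs to \Min,}\\
    \sup_{e\colon s\to s'}\big(\wt(e)+X(s')\big) & \text{if $s$ belongs to \Max.}
  \end{cases}
\]
Since \Min chooses her continuation separately after each possible first edge,
$\dVal=\F(\dVal)$. Let $V^0$ be $0$ on targets and $+\infty$ elsewhere, and let
$V^{n+1}=\F(V^n)$. The operator $\F$ is monotone, so an induction on $n$ gives
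\begin{equation}\label{eq:iteration}
  \dVal\le V^{n+1}\le V^n
  \qquad\text{and}\qquad
  V^n(s)\in[-nW,nW]\cup\{+\infty\}.
\end{equation}
Removing the first edge of the plays shows, again by induction on $n$, that
\begin{equation}\label{eq:horizon}
  \text{$V^n(s)\le v$ if \Min can guarantee $v$ from $s$ with plays of length
  at most $n$.}
\end{equation}

To obtain measurable strategies, we use \emph{semilinear} sets: finite Boolean
combinations of linear inequalities with real coefficients, locations and
transitions being treated as finite indices. A function is semilinear if its
graph and the preimages of $\pm\infty$ are. By Fourier--Motzkin elimination,
whatever is first-order definable from semilinear sets is
semilinear~\cite[Chapter~1]{vdD98}. In particular, $\F$ preserves
semilinearity, and every $V^n$ is semilinear.

We call \emph{selector} a deterministic strategy whose choice is a semilinear
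function of the current configuration alone. If a semilinear set of edges
contains an edge leaving each configuration of a player, then this player has a
selector that uses only these edges. Indeed, take the first transition whose set
of suitable delays is not empty. This set is a bounded finite union of
intervals, and we take the midpoint of its leftmost connected component. This
rule is first-order definable. Our first selector is the usual attractor
strategy.

\begin{lem}\label{lem:attractor}
We have $V^R\le C$, and \Min has a selector $\sigma^2$ that reaches a target
within $R$ steps from every configuration.
\end{lem}
\begin{proof}
Let $A_n=\{s\mid V^n(s)<+\infty\}$. By~\eqref{eq:iteration}, $A_{n+1}$ consists
of the targets, the configurations of \Min with some edge into $A_n$, and those
of \Max with all edges into $A_n$. The sets $A_n$ thus form a non-decreasing
sequence of unions of region states, and $A_{R+1}=A_R$. From outside $A_R$, \Max
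can avoid $A_R$ forever, so $A_R=S$ by Hypothesis~\ref{hyp:standing}. Hence
$V^R\le RW$. For $\sigma^2$, take a selector that moves from
$A_{n+1}\setminus A_n$ into $A_n$, for each $n<R$.
\end{proof}

\section{Stochastic strategies and their values}
\label{sec:stochastic}

A \emph{stochastic strategy} chooses a probability distribution on the next edge
instead of a single edge. It is \emph{memoryless} if this distribution depends
only on the current configuration. Following~\cite{MPR25}, all stochastic
strategies are required to be \emph{smooth}. This means that, given the chosen
transition, the law of the delay has an absolutely continuous part and finitely
many atoms, and that all the data are measurable functions of the past delays.
These data are the probabilities of the transitions, the distribution function
of the continuous part, and the masses and positions of the atoms.

For a fixed initial configuration and a fixed sequence of transitions, the
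current configuration is an affine function of the past delays, and semilinear
functions are Borel. Hence a selector is smooth. So is a strategy that chooses
between two selectors, either with a fixed probability or according to the
length of the play.

Strategies $\eta$ of \Min and $\theta$ of \Max define a probability measure on
the maximal plays from a configuration $s$, or extending a given finite play. We
only use its defining property: given the past, the next edge is distributed as
the current player's strategy prescribes.\footnote{For Borel strategies, the
measure is given by the Ionescu-Tulcea theorem~\cite{Kal02}. Smoothness is
phrased with Lebesgue measurability in~\cite{MPR25}. The distinction plays no
role here: the strategies we build are Borel, and our bounds hold against any
opponent for which the measure is defined.} We write $\E^{\eta,\theta}_s$ for
the expected weight of the play from $s$.

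\begin{defi}[\cite{MPR25}]\label{def:proper}
A smooth strategy of \Min is \emph{proper} in either of the following cases:
\begin{enumerate}
\item there are $m\in\mathbb N$ and $\alpha\in(0,1)$ such that, after every
finite play and against every smooth strategy of \Max, a target is reached
within $m$ further steps with probability at least $\alpha$;
\item it is deterministic and, after every finite play and against every smooth
strategy of \Max, a target is reached almost surely and the expected weight is
finite.
\end{enumerate}
\end{defi}

In the first case, the length $T$ of the play satisfies
$\Proba(T>jm)\le(1-\alpha)^j$ for all $j$. Thus $\E[T]<\infty$, and the weight
is integrable. The upper and lower \emph{stochastic values} are
\[
  \overline{\Val}(s)=\inf_{\eta}\sup_{\theta}\E^{\eta,\theta}_s
  \qquad\text{and}\qquad
  \underline{\Val}(s)=\sup_{\theta}\inf_{\eta}\E^{\eta,\theta}_s ,
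\]
where $\eta$ ranges over the proper strategies of \Min and $\theta$ over the
smooth strategies of \Max. Restricting both players further to memoryless
strategies defines $\overline{\mVal}$ and $\underline{\mVal}$. Restricting them
instead to deterministic ones defines $\overline{\sdVal}$ and
$\underline{\sdVal}$. We can now state the main result of~\cite{MPR25}, which
gathers their Theorems~6.1 and~7.2 and Corollaries~5.9 and~7.11.

\begin{thm}\label{thm:main}
In every divergent WTG and every SPG satisfying Hypothesis~\ref{hyp:standing},
the following equalities hold at all configurations:
\begin{equation}\label{eq:main}
  \dVal=\underline{\sdVal}=\overline{\sdVal}
       =\underline{\Val}=\overline{\Val}
       =\underline{\mVal}=\overline{\mVal}.
\end{equation}
\end{thm}

The rest of the article proves it.

\section{Randomisation emulates any finite horizon}
\label{sec:min}

This section contains all the probabilistic reasoning. It makes no assumption on
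cycles.

\begin{thm}\label{thm:min}
Consider a WTG or an SPG satisfying Hypothesis~\ref{hyp:standing}. For all
integers $H\ge R$ and all $\eps>0$, \Min has a proper memoryless strategy $\eta$
and a proper deterministic strategy $\sigma$ such that, for all configurations
$s$ and smooth strategies $\theta$ of \Max,
\[
  \E^{\eta,\theta}_s\le V^H(s)+\eps
  \qquad\text{and}\qquad
  \E^{\sigma,\theta}_s\le V^H(s)+\eps .
\]
\end{thm}

\begin{proof}
\emph{The potential.} Let $\kappa=\eps/(2H)$. Define $U^n$ like $V^n$, but with
the weight of every edge increased by $2\kappa$. By induction, $U^n$ is
semilinear, $U^{n+1}\le U^n$, and $V^n\le U^n\le V^n+2\kappa n$. The potential
$U=U^H$ thus satisfies $U\le V^H+\eps$. It vanishes on targets, and it is
bounded by~\eqref{eq:iteration} and Lemma~\ref{lem:attractor}. The reduced weight
of an edge $e\colon s\to s'$ is
\[
  r(e)=\wt(e)+U(s')-U(s).
\]
We have $|r(e)|\le B$, where $B=W+2\sup|U|$. By telescoping, a play that goes
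from $s$ to a target in $T$ steps has weight
\begin{equation}\label{eq:telescope}
  U(s)+\sum_{k<T}r(e_k).
\end{equation}
Outside the targets, the inequality $U^{H+1}\le U^H$ reads $\F(U)+2\kappa\le U$.
Hence $r(e)\le-\kappa$ holds for every edge leaving a configuration of \Max, and
for some edge leaving each configuration of \Min. Let $\sigma^1$ be a selector
of \Min that uses only such edges, and let $\sigma^2$ be given by
Lemma~\ref{lem:attractor}.

\smallskip
\emph{The memoryless strategy.} At each of her turns, $\eta$ lets \Min play
$\sigma^2$ with probability $q=\kappa/(\kappa+B)$, and $\sigma^1$ otherwise.
Whatever the past, the next step conforms to $\sigma^2$ with probability at
least $q$. A target is therefore reached within $R$ further steps with
probability at least $q^R$. So $\eta$ is proper, and the length $T$ of the play
has a finite expectation. Given the past, the expected reduced weight of the
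next edge is at most $-\kappa$ when \Max moves, and at most
\[
  -(1-q)\kappa+qB=0
\]
when \Min moves. As $\sum_{k<T}|r(e_k)|\le BT$ is integrable, we may take
expectations term by term in~\eqref{eq:telescope}:
\[
  \E^{\eta,\theta}_s
  =U(s)+\sum_{k\ge0}\E\big[r(e_k)\,\mathbf 1_{T>k}\big]\le U(s).
\]

\smallskip
\emph{The deterministic strategy.} Let $K=\lceil RB/\kappa\rceil$, and let
$\sigma$ follow $\sigma^1$ during the first $K$ steps of the play and $\sigma^2$
afterwards. It is proper, since it reaches a target within $K+R$ steps after any
finite play. On a conforming play, the sum in~\eqref{eq:telescope} is at most
$0$ if $T\le K$, and at most $-K\kappa+RB\le0$ otherwise. So $\sigma$ guarantees
$U(s)$ from $s$.
\end{proof}

This reduces Theorem~\ref{thm:main} to two statements on deterministic
strategies.

\begin{cor}\label{cor:criterion}
The equalities~\eqref{eq:main} hold in every WTG or SPG that satisfies
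Hypothesis~\ref{hyp:standing} and the following two properties:
\begin{itemize}
\item[(A)] $\dVal=\inf_n V^n$;
\item[(B)] for every $\eps>0$, \Max has a selector $\tau$ such that, from every
configuration $s$, all maximal plays conforming to $\tau$ have weight at least
$\dVal(s)-\eps$.
\end{itemize}
\end{cor}
\begin{proof}
A selector is smooth, memoryless and deterministic, so by~(B) the three lower
values are at least $\dVal$. Each of the three classes of strategies of \Min
contains one of the two strategies of Theorem~\ref{thm:min}. The three upper
values are thus at most $\inf_H V^H$, which is $\dVal$ by~(A). Finally, a lower
value never exceeds the corresponding upper value.
\end{proof}

\section{Divergent weighted timed games}
\label{sec:divergent}

In this section we fix a divergent WTG satisfying
Hypothesis~\ref{hyp:standing}. We prove (A) in Lemma~\ref{lem:convergence} and
(B) in Lemma~\ref{lem:max}. Each step uses the following count.

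\begin{lem}\label{lem:count}
For every play and every interval $I$ of length $b$, at most $(b+1)R$ indices
$k$ satisfy $w_k\in I$.
\end{lem}
\begin{proof}
If $s_i$ and $s_j$ lie in the same region state, with $i<j$, then the play
follows a cycle between them, so $|w_j-w_i|\ge1$. Each region state thus
accounts for at most $b+1$ of these indices.
\end{proof}

\subsection{Convergence of value iteration}
We first isolate a set $Z$, which will turn out to consist of the configurations
of value $-\infty$.

\begin{lem}\label{lem:split}
There is a union $Z$ of region states such that:
\begin{enumerate}
\item from every configuration of $Z$, \Min has a deterministic strategy under
which no target is ever visited and $w_k\le C$ for all $k$;
\item $\dVal(s)\ge-C$ for all $s\notin Z$.
\end{enumerate}
\end{lem}
\begin{proof}
No strongly connected component of the region automaton contains cycles of both
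signs. Otherwise, a play could repeat the positive cycle until $w_k>0$, travel
to the negative cycle and repeat it until $w_k<0$, travel back, and so on. It
would satisfy $w_k\in[-W,W]$ infinitely often, contradicting
Lemma~\ref{lem:count}.

Mark the states of the components that contain a negative cycle. A cycle is then
negative if it contains a marked state, and positive otherwise. On the region
automaton, consider the B\"uchi game in which \Min wins the infinite paths that
visit marked states infinitely often, and \Max wins all other maximal paths. In
a finite B\"uchi game, every state is winning for one of the players, and each
player has a memoryless deterministic strategy that wins from all of their
winning states~\cite{GTW02}. Let $Z$ be the union of the winning states of \Min.

A path from $Z$ conforming to the winning strategy of \Min avoids the targets.
Any cycle in this path could be repeated forever, so it contains a marked state
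and is negative. For the same reason, on a path from outside $Z$ conforming to
the winning strategy of \Max, all cycles are positive.

Now, every finite path is a concatenation of cycles and of fewer than $R$ single
transitions: jump to the last occurrence of the current state, take one
transition, and repeat. When the two strategies are followed in the WTG, the
first thus ensures $w_k\le RW$ for all $k$, and the second ensures $w_k\ge-RW$
for all $k$.
\end{proof}

\begin{lem}\label{lem:convergence}
For every integer $N\ge C$, there is $H$ such that $V^H\le-N$ on $Z$ and
$V^H=\dVal$ outside $Z$. Consequently, \textup{(A)} holds, and $\dVal$ is a
semilinear function with values in $[-C,C]\cup\{-\infty\}$.
\end{lem}
\begin{proof}
Recall that $\dVal\le V^R\le C$. Fix a configuration $s$. If $s\notin Z$, choose
any $v$ with $\dVal(s)<v\le 2C$, and let \Min start with a strategy that
guarantees $v$. As soon as the play is in $Z$, which is at once if $s\in Z$, she
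adopts the strategy of Lemma~\ref{lem:split}(1).

As long as the play has not visited $Z$, she still guarantees $v-w_k$ from
$s_k$, so that $w_k\le v-\dVal(s_k)\le3C$. The edge entering $Z$ adds at most
$W\le C$, and any continuation adds at most $C$. Hence $w_k\le5C$ for all $k$.
Let $K=(N+6C+1)R$. By Lemma~\ref{lem:count} applied to $[-N-C,5C]$, within $K$
steps the play either ends or satisfies $w_k<-N-C$.

Let \Min switch to $\sigma^2$ the first time that $w_k<-N-C$. All plays now end
within $H=K+R$ steps. Those with a switch have weight at most $-N$. The others
never visit $Z$, so they exist only if $s\notin Z$, and they have weight at most
$v$. By~\eqref{eq:horizon}, $V^H(s)\le-N$ if $s\in Z$. If $s\notin Z$, we get
$V^H(s)\le\max(v,-N)=v$. Since $H$ does not depend on $v$, this yields
$V^H(s)\le\dVal(s)$, with equality by~\eqref{eq:iteration}.

As $N$ is arbitrary, $\dVal=\inf_nV^n=-\infty$ on the semilinear set $Z$.
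Elsewhere, $\dVal$ coincides with the semilinear function $V^H$ and lies in
$[-C,C]$.
\end{proof}

\subsection{A selector for \texorpdfstring{\Max}{Max}}
The supremum in $\F$ need not be attained, so \Max may lose a little at each of
his turns. Lemma~\ref{lem:count} prevents these losses from adding up.

\begin{lem}\label{lem:max}
Property \textup{(B)} holds.
\end{lem}
\begin{proof}
We may assume that $\eps\le1$. Let $K=(2C+2)R$ and $\kappa=\eps/K$. Consider the
edges $e\colon s\to s'$ such that
\begin{equation}\label{eq:greedy}
  \wt(e)+\dVal(s')\ge\dVal(s)-\kappa .
\end{equation}
They form a semilinear set, by Lemma~\ref{lem:convergence}. Since
$\dVal=\F(\dVal)$, this set contains every edge leaving a configuration of \Min,
and some edge leaving each configuration of \Max. Let $\tau$ be a selector of
\Max that uses only such edges.

Take a maximal play conforming to $\tau$. There is nothing to prove if it is
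infinite or if $\dVal(s_0)=-\infty$. Otherwise, let $n$ be its length.
By~\eqref{eq:greedy}, all the values $\dVal(s_k)$ are finite, hence in $[-C,C]$.
The numbers $x_k=w_k+\dVal(s_k)$ satisfy $x_0=\dVal(s_0)$, $x_n=w_n$ and
$x_{k+1}\ge x_k-\kappa$.

Suppose that $x_n<x_0-\eps$. Since the sequence never drops by more than
$\kappa$, it meets each of the $K$ disjoint intervals
$[x_0-j\kappa,\,x_0-(j-1)\kappa)$, for $1\le j\le K$. Counting $k=0$, at least
$K+1$ indices satisfy $x_k\in[x_0-1,x_0]$, and therefore
$w_k\in[x_0-1-C,\,x_0+C]$. This interval has length $2C+1$, so
Lemma~\ref{lem:count} allows only $K$ such indices. We conclude that
$w_n\ge\dVal(s_0)-\eps$.
\end{proof}

\section{The untimed setting}
\label{sec:spg}

In an SPG, finite branching gives both properties, whatever the weights of the
cycles.

\begin{prop}\label{prop:spg}
Every SPG satisfying Hypothesis~\ref{hyp:standing} has properties \textup{(A)}
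and \textup{(B)}.
\end{prop}
\begin{proof}
Let $v>\dVal(s)$ be a real number, and take a strategy of \Min that guarantees
$v$ from $s$. The plays from $s$ conforming to it form a finitely branching tree
with no infinite branch. By K\H{o}nig's lemma, this tree has a finite depth $n$,
and $V^n(s)\le v$ by~\eqref{eq:horizon}. With~\eqref{eq:iteration}, this
proves~(A).

For (B), let $\tau$ choose an edge that attains the maximum in
$\dVal=\F(\dVal)$. Every edge $e\colon s\to s'$ of a conforming play satisfies
$\wt(e)+\dVal(s')\ge\dVal(s)$. If the play reaches a target, its weight is
therefore at least the value of its first configuration. Otherwise, its weight
is $+\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Corollary~\ref{cor:criterion}, using Lemmas~\ref{lem:convergence}
and~\ref{lem:max} for divergent WTGs, and Proposition~\ref{prop:spg} for SPGs.
\end{proof}

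\section{Discussion}

The proof separates the role of randomisation from that of divergence. Under
Hypothesis~\ref{hyp:standing} alone, whatever \Min can guarantee within a
bounded number of steps, she can obtain in expectation, up to $\eps$, with no
memory and against an opponent who has memory. Divergence, like finiteness,
only serves to establish (A) and (B). Some such assumption is needed,
since~\cite{MPR25} gives one-clock games in which~\eqref{eq:main} fails. To
extend the theorem to another class, such as the almost-divergent games
suggested there, it is enough to check these two properties.

The probability used by \Min is also explicit. For $\eps\le1$ we have
$\kappa+B\le6HW$ in the proof of Theorem~\ref{thm:min}, so that
$q\ge\eps/(12H^2W)$, an inverse polynomial in the horizon. The corresponding
probabilities in~\cite{MPR25} are exponentially small in the length thresholds
used there, because plays are counted one by one.

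We have only revisited the main theorem of~\cite{MPR25}. That article also
bounds the stochastic values by the smooth deterministic ones without assuming
divergence, and characterises the SPGs in which \Min has an exactly optimal
memoryless strategy. These results are neither used nor reproved here.

\end{document}
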